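# The distance from clustered to repeated Hankel singular values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glover's formulas for Hankel norm approximation become ill-conditioned when Hankel singular values nearly coincide, and one remedy is to treat a cluster as a single repeated value. We ask whether a system with such a cluster is close to a system that has a repeated value. We consider stable single-input, single-output systems and allow complex perturbations of any degree. Among systems of degree at most $n\ge2$ and Hankel norm at most one that have two Hankel singular values within $\epsilon$ of a number $\sigma$, the largest Hankel distance to a system with $\sigma$ repeated is $\min\{1,n/\log(1/\epsilon)\}$, up to absolute constants. If the degree is unrestricted, arbitrarily large and tight clusters can be almost as far from a repeated value as the zero system is. We also give an exact formula for the distance, and a Hölder bound whose constant depends polynomially on the degree and the spread of the poles.

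## 1. Introduction

The Hankel singular values of a linear, time-invariant system determine how well it can be approximated by a smaller one. Glover's Hankel norm approximation (HNA) algorithm [6] attains the optimal error, but it divides by differences of squared Hankel singular values. Exactly repeated values cause no trouble because they are removed together. Nearly repeated values produce large matrix entries. For this reason, Yu and Townsend [17] modify the algorithm so that all values within $\epsilon$ of the target are handled as if they were equal. They prove forward error bounds that involve resolvent norms of the system.

In this paper, we ask whether such a cluster can be made exactly equal by a small change to the system. For a general matrix, one edits the singular value decomposition and pays $\epsilon$. That edit destroys the Hankel structure, and we find that the structured cost is very different.

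More formally, let $G$ be a stable, scalar, rational transfer function with complex coefficients. Write $\sigma_1(G)\ge\sigma_2(G)\ge\cdots$ for its Hankel singular values, padded with zeros, and $\|G\|_H=\sigma_1(G)$. For $\sigma>0$ and $r\ge1$, define
$$
d_r(G,\sigma)=\inf\big\{\|G-G'\|_H:\ \sigma\text{ is a Hankel singular value of }G'\text{ of multiplicity}\ge r\big\},\tag{1.1}
$$
where $G'$ ranges over all such transfer functions, of any degree. We prove the following.

- **An exact formula.** The distance $d_r(G,\sigma)$ is at most $\sigma$. Below that cap, it is the least deviation from a circle of an error curve with enough winding (Theorem 3.1).
- **No bound from the gap alone.** There are systems with arbitrarily many Hankel singular values arbitrarily close to $1$ for which $d_2(G,1)$ is arbitrarily close to $1$ (Theorem 3.2).
- **The sharp rate.** Let $\Delta(n,\epsilon)$ be the supremum of $d_2(G,\sigma)$ over all $G$ of degree at most $n$ with $\|G\|_H\le1$, and all $\sigma>0$ such that $|\sigma_j(G)-\sigma|\le\epsilon$ for two indices $j$. For $n\ge2$ and $0<\epsilon<1$,
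$$
c\min\Big\{1,\frac{n}{\log(1/\epsilon)}\Big\}\le\Delta(n,\epsilon)\le C\min\Big\{1,\frac{n}{\log(1/\epsilon)}\Big\},\tag{1.2}
$$
where $c,C>0$ are absolute constants (Theorems 4.1 and 4.2).

Finding the nearest matrix with a multiple eigenvalue is Wilkinson's problem. Malyshev [9] gave a formula for it, and [11] is a recent survey. Structured versions for finite matrices, including Hankel matrices, have been treated by numerical optimization [8].

For Hankel operators, exact multiplicity is well understood. Adamyan–Arov–Krein (AAK) theory [1] relates it to winding numbers, it produces the square blocks of the Carathéodory–Fejér table [7], and Gérard and Grellier [5] parametrize the symbols with prescribed multiplicities. Multiplicities are bounded for certain Cauchy transforms [16], and equal to one for state-space symmetric systems [14]. These results do not estimate (1.1).

The closest earlier fact that we know is a sign obstruction. By the theorem of Megretskii, Peller, and Treil [10], a *real* system with a repeated singular value $\sigma$ has both $\sigma$ and $-\sigma$ as Hankel eigenvalues. A positive Hankel operator is therefore at distance at least $\sigma$ from every such real system. Complex systems, which are the setting of [17], have no such signs. Our results show that complex perturbations can get around the obstruction, and (1.2) gives the price.

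Section 2 collects background. Section 3 proves the formula and gives a first example. Section 4 states the bounds behind (1.2), and section 5 relates them to the modified HNA algorithm. The longer proofs are in the appendices.

## 2. Preliminaries

Throughout, $c$, $C$, and the constants in $O(\cdot)$ are positive and absolute, and may change from line to line.

### 2.1. Systems and their Hankel operators

Let $\mathbb C_\pm$ be the open right and left half-planes and let $\mathbb I=i\mathbb R\cup\{\infty\}$. Let $\mathcal R$ be the set of rational functions with no poles on $\mathbb I$. For $g\in\mathcal R$, let $p(g)$ be its number of poles in $\mathbb C_-$, counted with multiplicity. A *system* is an element of $\mathcal R$ whose poles all lie in $\mathbb C_-$. We put $f^\sim(z)=\overline{f(-\bar z)}$, which equals $\bar f$ on $\mathbb I$.

Winding numbers about $0$ are taken as $z$ runs from $+i\infty$ to $-i\infty$. For a rational function, $\operatorname{wind}$ is thus the number of poles minus the number of zeros in $\mathbb C_-$.

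Let $H^2$ be the Hardy space of $\mathbb C_+$, with $\langle x,y\rangle=\frac1{2\pi}\int x(i\omega)\overline{y(i\omega)}\,d\omega$, and let $P$ be the orthogonal projection of $L^2$ onto $H^2$. For $\lambda\in\mathbb C_+$, the unit vector $k_\lambda(z)=\sqrt{2\operatorname{Re}\lambda}/(z+\bar\lambda)$ satisfies $\langle x,k_\lambda\rangle=\sqrt{2\operatorname{Re}\lambda}\,x(\lambda)$.

As in [5], we use the conjugate-linear form of the Hankel operator, $H_Gx=P(G\bar x)$. It defines $\sigma_j(G)$, $\|G\|_H$, and $d_r(G,\sigma)$ for every continuous $G$ on $\mathbb I$. If $m$ is bounded and analytic in $\mathbb C_+$, then
$$
\langle H_Gx,y\rangle=\langle H_Gy,x\rangle,\qquad H_G(mx)=P(\bar m\,H_Gx).\tag{2.1}
$$
The operator $H_G$ is self-adjoint for the real inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$, with eigenvalues $\pm\sigma_j(G)$. The multiplicity of a singular value $\sigma>0$ is the *real* dimension of $\ker(H_G-\sigma)$.

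Every automorphism of $\mathbb C_+$ has the form $\phi(z)=(a_1z+ia_2)/(a_4-ia_3z)$ with real $a_j$ and $a_1a_4-a_2a_3=1$. The unitary map $x\mapsto(x\circ\phi)/(a_4-ia_3z)$ intertwines $H_G$ and $H_{G\circ\phi}$, and permutes the $k_\lambda$ up to unimodular factors. We may therefore change variables by $\phi$ freely. This includes dilations and $z\mapsto1/z$.

### 2.2. Four classical facts

We use the following results; see [12] unless another source is given.

**(F1)** For continuous $G$, we have $\|G\|_H=\inf\{\|G-h\|_\infty:h\in\mathcal R,\ p(h)=0\}$ (Nehari).

**(F2)** For $g\in\mathcal R$, the operator $H_g$ depends only on the stable part of $g$ and has rank $p(g)$ (Kronecker). If $G$ is a system with poles $a_1,\dots,a_n$ and $D=\prod_j(z-a_j)$, then $H_G$ has range $K_G=\{q/D:\deg q<n\}$ and vanishes on $K_G^\perp$. The Takenaka–Malmquist basis of $K_G$ shows that every unit vector $x\in K_G$ satisfies
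$$
|x(z)|^2\le\sum_{j}\frac{2|\operatorname{Re}a_j|}{|z-a_j|^2},\qquad \operatorname{Re}z\ge0.\tag{2.2}
$$

**(F3)** For every system $G$, one can write $H_Gx=\sum_j\gamma_j\langle k_{\lambda_j},x\rangle k_{\lambda_j}$ with $\lambda_j\in\mathbb C_+$ and $\sum_j|\gamma_j|\le C\sum_j\sigma_j(G)$ [2, 3]. The map $x\mapsto\gamma\langle k_\lambda,x\rangle k_\lambda$ is the Hankel operator of the system $2\gamma\operatorname{Re}\lambda/(z+\bar\lambda)$.

**(F4)** The function $-i\operatorname{sign}\omega$ is a symbol of the Carleman operator with kernel $1/(\pi(t+s))$ on $L^2(0,\infty)$, whose spectrum is $[0,1]$.

### 2.3. Circular error curves

If $g\in\mathcal R$ and $G-g$ has no zeros on $\mathbb I$, we define the *excess winding*
$$
\nu(G,g)=\operatorname{wind}(G-g)-2p(g).
$$
The next lemma belongs to AAK theory [1, 6]. We prove the form that we need.

**Lemma 2.1.** *Let $G$ be a strictly proper system, and let $\sigma>0$ have multiplicity $r\ge0$ as a Hankel singular value. There is $g\in\mathcal R$ with $|G-g|=\sigma$ on $\mathbb I$ and $\nu(G,g)\ge r$. Moreover, if $H_Gf=\sigma f$ with $f\ne0$, then $g=G-\sigma f/f^\sim$ satisfies $\nu(G,g)\ge1$.*

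*Proof.* Suppose that $f=q/D\ne0$ with $\deg q\le n$, and that $h=Gf^\sim-\sigma f$ has no poles in $\mathbb C_-$. Let $q$ have $n_\pm$ zeros in $\mathbb C_\pm$, so that $f$ has $n_0=n-n_+-n_-$ zeros on $\mathbb I$. Then
$$
\operatorname{wind}(f/f^\sim)=n+n_+-n_-=n_0+2n_+ .
$$
The function $g=G-\sigma f/f^\sim=h/f^\sim$ lies in $\mathcal R$ and has $p(g)\le n_+$. Hence $\nu(G,g)\ge n_0$. Every eigenvector for $\sigma$ qualifies and vanishes at $\infty$, which proves the last claim.

If $r=0$, take $f=1+x$, where $x\in K_G$ solves $(\sigma-H_G)x=G$.

If $r\ge1$, let $f_1,f_2$ be eigenvectors with corresponding functions $h_1,h_2$. Then
$$
\sigma(f_1^\sim f_2-f_1f_2^\sim)=h_1f_2^\sim-h_2f_1^\sim .
$$
This function is imaginary on $\mathbb I$, has no poles in $\mathbb C_-\cup\mathbb I$, and vanishes at $\infty$. By reflection it is zero, so $f_2/f_1$ is real on $\mathbb I$. Vanishing at a point of $i\mathbb R$ is therefore at most one real condition on the eigenspace. Some nonzero eigenvector thus has $r-1$ zeros on $i\mathbb R$, and so $n_0\ge r$. ∎

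## 3. A formula for the distance

Trefethen [15] used nearly circular error curves to certify nearly best approximations. Such curves also measure the distance to a repeated singular value.

**Theorem 3.1.** *For every continuous $G$ on $\mathbb I$, $\sigma>0$, and $r\ge1$,*
$$
d_r(G,\sigma)=\min\Big\{\sigma,\ \inf_{g\in\mathcal R,\ \nu(G,g)\ge r}\big\|\,|G-g|-\sigma\big\|_\infty\Big\}.\tag{3.1}
$$

*Proof.* First, let $\nu(G,g)\ge r$ and put $w=\operatorname{wind}(G-g)$. We can write
$$
\frac{G-g}{|G-g|}=\Big(\frac{1-z}{1+z}\Big)^we^{i\psi}
$$
with $\psi$ real and continuous. Approximate $\psi$ by a rational function $\psi_1$ that is real on $\mathbb I$, and $e^{i\psi_1}$ by $\big((2N+i\psi_1)/(2N-i\psi_1)\big)^N$ with $N$ large. This gives a unimodular $v\in\mathcal R$ of winding number $w$ such that $G'=g+\sigma v$ has $\|G-G'\|_\infty$ arbitrarily close to $\|\,|G-g|-\sigma\|_\infty$.

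Up to a unimodular constant, $v=D_1^\sim D_2/(D_1D_2^\sim)$, where the polynomials $D_1,D_2$ have their zeros in $\mathbb C_-$ and $\deg D_1-\deg D_2=w$. If $x=qD_2/D_1$ with $\deg q<w$, then $v\bar x\in H^2$. Hence $\sigma_1(v)=\sigma_w(v)=1$. Since $H_g$ has rank $p=p(g)$,
$$
\sigma\ge\sigma_{p+1}(G')\ge\sigma_{w-p}(G')\ge\sigma .
$$
Thus $\sigma$ has multiplicity at least $w-2p\ge r$ for the stable part of $G'$. This shows that $d_r$ is at most the infimum in (3.1).

Second, we show that $d_r(G,\sigma)\le\sigma$. By density, assume that $G$ is a strictly proper system. Lemma 2.1 gives $G=g+\sigma u$ with $|u|=1$ and $\nu(G,g)\ge0$. For $t>0$, let $v_t=((t-z)/(t+z))^r$ and $G_t=g+\sigma uv_t$. Then $\nu(G_t,g)\ge r$, so $d_r(G_t,\sigma)=0$. As $t\to\infty$, we have $G_t-G=\sigma u(\infty)(v_t-1)+o(1)$ uniformly on $\mathbb I$. The claim follows from $\|v_t-1\|_H=\|v_t\|_H\le1$.

Finally, suppose that $\|G-G'\|_H<\eta\le\sigma$, where $G'$ is admissible in (1.1). Lemma 2.1 gives $g'$ with $|G'-g'|=\sigma$ and $\nu(G',g')\ge r$. By (F1), there is $h\in\mathcal R$ with $p(h)=0$ and $\|G-G'-h\|_\infty<\eta$. Then $g=g'+h$ satisfies $\|\,|G-g|-\sigma\|_\infty<\eta$ and $\nu(G,g)=\nu(G',g')\ge r$. ∎

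The formula shows that $d_r$ is $1$-Lipschitz in $\sigma$. Together with Weyl's inequality, it gives $d_1(G,\sigma)=\min_j|\sigma_j(G)-\sigma|$ for every system. So the Hankel structure costs nothing when only one singular value is prescribed.

### 3.1. An example: a cluster that cannot be merged

For $t>1$, define a continuous unimodular function on $\mathbb I$ by
$$
Z_t(z)=\frac{(t^{-1}-z)(t-z)}{|(t^{-1}-z)(t-z)|}.
$$

**Theorem 3.2.** *We have $d_2(Z_t,\sigma)\ge\min\{\sigma,2-\sigma\}$ for $0<\sigma<2$, and $\sigma_j(Z_t)\to1$ as $t\to\infty$ for each $j$. Consequently, for every $r\ge2$ and $0<\tau<1/2$, there is a system $G$ with real coefficients such that*

*(a) $|\sigma_j(G)-1|\le\tau$ for $1\le j\le r$;*

*(b) $d_2(G,1)\ge1-\tau$;*

*(c) the first $r$ Hankel singular values of every system $G'$ with $\|G-G'\|_H<\frac12-\tau$ are simple.*

*Proof.* Write $Z=Z_t$. The function
$$
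Z^{-2}=\frac{(t^{-1}+z)(t+z)}{(t^{-1}-z)(t-z)}
$$
is rational with no poles in $\mathbb C_-$, and $\operatorname{wind}Z=1$. Let $g\in\mathcal R$, and suppose that $e=Z-g$ satisfies $0<|e|<2$ on $\mathbb I$. Consider the identity
$$
1-Z^{-2}g^2=Z^{-2}\,e\,(2Z-e).
$$
The right side has winding number $-2+\operatorname{wind}e+1$. The left side is rational with at most $2p(g)$ poles in $\mathbb C_-$, so its winding number is at most $2p(g)$. Hence $\nu(Z,g)\le1$, and (3.1) gives the lower bound.

As $t\to\infty$, $Z_t(i\omega)\to-i\operatorname{sign}\omega$ boundedly almost everywhere, so the Hankel operators converge strongly. By (F4) and the max–min principle, $\liminf\sigma_j(Z_t)\ge1$. Also $\sigma_j(Z_t)\le\|Z_t\|_\infty=1$.

Now fix $t$ with $\sigma_r(Z_t)\ge1-\tau/2$. Since $Z_t(\bar z)=\overline{Z_t(z)}$, there is a real system $G$ with $\|G-Z_t\|_H\le\tau/2$. This gives (a) and (b). In (c), we have $\|G'-Z_t\|_H<1/2$, while the first $r$ singular values of $G'$ lie in $(1/2,3/2)$. The lower bound shows that they are simple. ∎

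## 4. Analysis of the distance to a double singular value

We now determine how the distance depends on the degree and the gap.

### 4.1. The lower bound

For $n\ge2$ and $\ell>0$, let
$$
G_{n,\ell}(z)=\sum_{j=1}^n w_j\frac{2e^{j\ell}}{z+e^{j\ell}},\qquad w_1=w_n=1,\qquad w_j=\tfrac12\ \text{ for }1<j<n.\tag{4.1}
$$

**Theorem 4.1.** *There are absolute constants $\ell_0,c>0$ such that the following holds for all $n\ge2$ and $\ell\ge\ell_0$. We have $\|G_{n,\ell}\|_H\le2$, and there is $\sigma=1+O(e^{-\ell})$ such that two Hankel singular values of $G_{n,\ell}$ lie within $e^{-(n-1)\ell/4}$ of $\sigma$, while $d_2(G_{n,\ell},\sigma)\ge c/\ell$.*

*Proof.* See Appendix A. ∎

Taking $G_{n,\ell}/2$ with $\ell=\max\{\ell_0,\,4\log(1/\epsilon)/(n-1)\}$ gives the left inequality in (1.2).

In the analogy between positive Hankel operators and Schrödinger operators (see [13]), the system (4.1) is a double well. Its two outer poles each contribute a singular value near $1$. Every inner pole moves the wells farther apart and shrinks the bound on the gap, but the lower bound on the distance does not change.

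### 4.2. The upper bound

**Theorem 4.2.** *Let $G$ be a system of degree at most $n$, where $n\ge1$, with $\|G\|_H\le1$. Let $\sigma>0$ and $0<\epsilon<1$. If $|\sigma_j(G)-\sigma|\le\epsilon$ for two indices $j$, then*
$$
d_2(G,\sigma)\le\frac{Cn}{\log(1/\epsilon)}.
$$

*Proof.* See Appendix C. ∎

Since also $d_2(G,\sigma)\le\sigma\le2$, this completes (1.2). No assumption is made on the poles or on the other singular values.

The proof has two cases. If two approximate singular vectors are concentrated at nearby points of the half-plane, a rank-one change creates a double singular value near $\sigma$. Otherwise, the system splits into a slow part and a fast part, each with a singular value near $\sigma$. The parts are separated by a band of logarithmic width of order $\log(1/\epsilon)/n$. We join their circular error curves by turning the phase slowly across that band.

The first case also shows that, at a fixed degree, the logarithmic rate requires widely spread poles.

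**Theorem 4.3.** *Under the hypotheses of Theorem 4.2, suppose that $G$ is nonconstant with poles $a_j$, and put*
$$
\kappa=\max_{i,j}\frac{|a_i+\bar a_j|^2}{4\operatorname{Re}a_i\operatorname{Re}a_j}.
$$
*Then $d_2(G,\sigma)\le Cn^{18}\kappa^2\epsilon^{1/4}$.*

*Proof.* See Appendix B. ∎

We have not optimized the exponents in Theorem 4.3.

## 5. Consequences for the modified HNA algorithm

One might hope to justify the modified algorithm by finding a nearby system in which the cluster is exact. Already the system
$$
G(z)=\frac2{z+1}+\frac{2a}{z+a}
$$
rules out a backward error of order $\epsilon$, or of any fixed power of $\epsilon$. Its Hankel singular values are $1\pm2\sqrt a/(1+a)$. It is a dilation of $G_{2,\log a}$, so $d_2(G,1)$ is of order $1/\log a$ as $a\to\infty$. Theorem 3.2(c) goes further: without a bound on the degree, the required change need not tend to zero with $\epsilon$, even if the common value is free to move.

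The analysis in [17] uses the residuals $\|B_2+C_2^*U\|$ and $\|I-UU^*\|$, where $B_2$ and $C_2$ are the blocks of a balanced realization that belong to the cluster. These residuals do not detect the obstruction. Each $G_{n,\ell}$ has a balanced realization with $B=C^*$, so both vanish for $U=-1$.

These conclusions are consistent with the forward bounds of [17], and they do not say that the computed reduced model is inaccurate. They say that its accuracy cannot, in general, be explained by a nearby exact multiplicity.

## 6. Conclusion

For scalar systems, prescribing one Hankel singular value costs only its displacement. Making two of them coincide can cost $\min\{1,n/\log(1/\epsilon)\}$, and never more, up to constants.

Our lower bounds remain valid if the perturbed system must be real or of bounded degree, or if the distance is measured in the $\|\cdot\|_\infty$ norm. The upper bounds allow the degree to grow, and the sign obstruction of section 1 shows that they need complex perturbations. We have not determined the sharp rate for multiplicity three or more, or for systems with several inputs and outputs.

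## Appendix A. Proof of Theorem 4.1

Write $G=G_{n,\ell}$ and $t_j=e^{j\ell}$. All estimates are uniform in $n$, and $\ell$ is large.

**The cluster.** The Hankel operator of $G$ is $x\mapsto\sum_jw_j\langle k_{t_j},x\rangle k_{t_j}$. Its nonzero singular values are the eigenvalues of the positive definite matrix
$$
T_{ij}=\sqrt{w_iw_j}\,\operatorname{sech}\big((i-j)\ell/2\big).
$$
In norm, $T=\operatorname{diag}(w_j)+O(e^{-\ell/2})$, so $\|G\|_H\le2$.

For $|s-1|\le1/4$, take the Schur complement of $s-T$ onto the indices $\{1,n\}$. Since $T$ is invariant under reversal of the indices, the two diagonal entries of this complement are equal. They have the form $s-1+O(e^{-\ell})$, so they vanish at some $s=\sigma=1+O(e^{-\ell})$.

Let $q$ be the off-diagonal entry at $s=\sigma$. The vectors $v$ for which the inner entries of $(\sigma-T)v$ vanish form a two-dimensional space on which $\|(\sigma-T)v\|\le|q|\|v\|$. Hence two eigenvalues of $T$ lie within $|q|$ of $\sigma$.

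To bound $q$, we use an exponential weight, as Combes and Thomas do [4]. With $E=\operatorname{diag}(e^{j\ell/4})$, row and column sums give $ETE^{-1}=\operatorname{diag}(w_j)+O(e^{-\ell/4})$. The $(n,1)$ entry of the Schur complement of $\sigma-ETE^{-1}$ is therefore at most $1$ in modulus. It equals $e^{(n-1)\ell/4}q$, so $|q|\le e^{-(n-1)\ell/4}$.

**A convenient symbol.** Put $b=(1-z)/(1+z)$ and
$$
\varphi_0=(b-b^{-1})\big(1+\tfrac14b^{-2}\big),\qquad \varphi(z)=\sum_jw_j\varphi_0(z/t_j).
$$
The function $\varphi_0-2/(1+z)$ has no poles in $\mathbb C_-$, so $H_\varphi=H_G$. Also $\varphi(0)=\varphi(\infty)=0$.

For $z=i\omega$ with $\omega>0$, write $b=e^{-i\theta}$ and $x=\sin\theta=\operatorname{sech}(\log\omega)$. Then $\varphi_0=-2ix(1+e^{2i\theta}/4)$. Thus $|\varphi_0|\le5x/2$ and
$$
-2\operatorname{Im}\varphi_0-|\varphi_0|^2=4x\big(x^3-\tfrac12x^2-\tfrac{25}{16}x+\tfrac54\big)\ge\frac x2.\tag{A.1}
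$$
The inequality holds on $[0,1]$ because the cubic equals $(x-0.9)^2(x+1.3)+0.197-0.0325x$.

**A sign estimate.** Let $g\in\mathcal R$, and suppose that $e=\varphi-g$ satisfies $\|\,|e|-1\|_\infty\le\eta\le1/2$. For a constant $0<\mu<1$ to be chosen, define
$$
S(z)=\mu\Big(\frac{\log(-z)}{\ell}-\sum_{i=1}^n\frac z{z-t_i}\Big),\qquad Q=g^2+2Sg+1.
$$
The function $S$ is analytic in $\mathbb C_-$, so $Q$ has at most $2p(g)$ poles there. Substituting $g=\varphi-e$ gives
$$
\frac Qe=e+\frac1e-2\varphi-2S+\frac{\varphi^2+2S\varphi}{e}.\tag{A.2}
$$

Fix $\omega>0$. Put $x_i=\operatorname{sech}(\log\omega-i\ell)$, and let $j$ minimize $y=|\log\omega-j\ell|$. Summing geometric series gives
$$
\sum_ix_i\le Cx_j,\qquad\sum_{i\ne j}x_i\le Ce^{-\ell/2},\qquad\sum_i\frac{\omega^2}{\omega^2+t_i^2}=j+O(1).
$$
At $z=i\omega$, we therefore have
$$
-2\operatorname{Im}S=\frac{\mu\pi}\ell-\mu\sum_ix_i,\qquad|S|\le C\mu\Big(1+\frac y\ell\Big),\qquad|\varphi|\le Cx_j\le Ce^{-y}.
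$$
Treating $y\le\ell$ and $y>\ell$ separately gives $|S\varphi|\le C\mu x_j+Ce^{-\ell/2}$. By (A.1) and $1/2\le w_j\le1$,
$$
-2\operatorname{Im}\varphi-|\varphi|^2\ge x_j/4-Ce^{-\ell/2}.
$$
Finally, $\operatorname{Im}(e+1/e)=O(\eta)$ and $1/|e|=1+O(\eta)$. Inserting these bounds in (A.2) yields
$$
\operatorname{Im}\frac Qe\ge\Big(\frac14-C\mu\Big)x_j+\frac{\mu\pi}\ell-C\eta-Ce^{-\ell/2}.
$$
Fix $\mu$ so that the first coefficient is nonnegative. If $\ell\ge\ell_0$ and $\eta\le c/\ell$, then $\operatorname{Im}(Q/e)>0$ for all $\omega>0$. The estimate used only $|e|$, and both $\varphi$ and $S$ commute with complex conjugation. Hence $\operatorname{Im}(Q/e)<0$ for all $\omega<0$.

**Counting the winding.** As $z\to0$ or $z\to\infty$ in the closed left half-plane, (A.2) gives $Q/e=-2S+O(1)$. Its real part is therefore positive near $0$ and negative near $\infty$.

Traverse the boundary of $\{z\in\mathbb C_-:h<|z|<1/h\}$ counterclockwise, with $h$ small, starting at $-i/h$. On the four pieces of this contour, $Q/e$ lies in the lower, right, upper, and left half-planes, in that order. It winds once counterclockwise about $0$. The argument principle gives
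$$
\operatorname{wind}e=1+\#\{\text{poles of }Q\}-\#\{\text{zeros of }Q\}\le1+2p(g),
$$
where zeros and poles are counted inside the contour.

Thus $\nu(\varphi,g)\le1$ whenever $\eta\le c/\ell$. Theorem 3.1 gives $d_2(G,1)\ge c/\ell$. Since $|\sigma-1|=O(e^{-\ell})$, the same bound holds at $\sigma$ with a smaller $c$. ∎

## Appendix B. Proof of Theorem 4.3

Write $H=H_G$. We begin with a criterion for creating a double singular value by a rank-one change.

**Lemma B.1.** *Let $G$ be a system of degree at most $n$, and let $\sigma,\tau>0$ and $\lambda\in\mathbb C_+$. Suppose that $x_1,x_2\in H^2$ satisfy*
$$
\langle x_1,k_\lambda\rangle=1,\qquad\langle x_2,k_\lambda\rangle=i,\qquad\|x_j\|\le M,\qquad\|(H-\sigma)x_j\|\le\tau .
$$
*Then $d_2(G,\sigma)\le CnM\tau$.*

*Proof.* Work over $\mathbb R$, and split $H$ into blocks along $\mathbb Ck_\lambda\oplus(\mathbb Ck_\lambda)^\perp$. The Schur complement
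$$
N(s)=s-H_{11}-H_{12}(s-H_{22})^{-1}H_{21}=s-H_{11}-\sum_t\frac{H_{12}E_tH_{21}}{s-t}
$$
is a real symmetric $2\times2$ matrix. Here the $E_t$ are the spectral projections of $H_{22}$, and we keep only those $t$ with $E_tH_{21}\ne0$. Between poles, $N'(s)\succeq I$. The trace of $N$ tends to $+\infty$ on the left of a pole and to $-\infty$ on its right.

The spectrum of $H_{22}$ has at most $2n+1$ points. Choose $s_0$ with $|s_0-\sigma|\le\tau/M$ at distance at least $\tau/((2n+2)M)$ from it. Let $x=x_1\cos\theta+x_2\sin\theta$. Its first component is $\xi=e^{i\theta}k_\lambda$, and $v=(s_0-H)x$ has norm at most $2\sqrt2\,\tau$. If $v_2$ is the second component of $v$, then
$$
\operatorname{Re}\langle N(s_0)\xi,\xi\rangle=\operatorname{Re}\langle v,x\rangle-\operatorname{Re}\langle(s_0-H_{22})^{-1}v_2,v_2\rangle .
$$
Hence $\|N(s_0)\|\le CnM\tau$.

Move $s$ from $s_0$ in the direction that brings $\operatorname{tr}N(s)$ toward zero. The trace vanishes before any pole is reached, at a point $s_1$ with $|s_1-s_0|\le\|N(s_0)\|$. The matrix $N(s_1)-N(s_0)$ is semidefinite with trace $-\operatorname{tr}N(s_0)$, so $\|N(s_1)\|\le3\|N(s_0)\|$. Since $M\ge1$, we also have $|s_1-\sigma|\le CnM\tau$. If $s_1\le0$, the bound $d_2\le\sigma$ finishes the proof.

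Otherwise, note that a traceless symmetric map on $\mathbb Ck_\lambda$ has the form $x\mapsto\gamma\langle k_\lambda,x\rangle k_\lambda$. By (F3), $H+(N(s_1)\oplus0)$ is the Hankel operator of a system. For every nonzero $\xi\in\mathbb Ck_\lambda$, it has the eigenvector $\xi+\sum_t(s_1-t)^{-1}E_tH_{21}\xi$ with eigenvalue $s_1$. Thus $d_2(G,\sigma)\le\|N(s_1)\|+|s_1-\sigma|$. ∎

Next, apply (F3) to the all-pass system $D^\sim/D$, where $D$ is the denominator of $G$. Its Hankel operator is isometric on $K_G$ and has trace norm at most $n$. Hence every unit vector $f\in K_G$ has a point $\lambda\in\mathbb C_+$ with
$$
|\langle f,k_\lambda\rangle|\ge c_0/n,\tag{B.1}
$$
where $c_0>0$ is absolute. We call such a $\lambda$ a *peak* of $f$.

**Lemma B.2.** *Assume the hypotheses of Theorem 4.2 and $\sigma>\epsilon$. There are unit vectors $f_0,f_1\in K_G$ with $\|(H-\sigma)f_j\|\le\epsilon$, and respective peaks $\lambda_0,\lambda_1$, such that*
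$$
d_2(G,\sigma)\le\frac{Cn^6\epsilon^{1/4}}{(1-\rho)^2},\qquad\rho=\Big|\frac{\lambda_1-\lambda_0}{\lambda_1+\bar\lambda_0}\Big|.\tag{B.2}
$$

*Proof.* There is a real two-dimensional space $V\subset K_G$ on which $\|(H-\sigma)x\|\le\epsilon\|x\|$. Take a unit vector $f_0\in V$ with a peak $\lambda_0$. Put $k=k_{\lambda_0}$ and $\delta=\epsilon^{1/4}$. If $|\langle x,k\rangle|\ge\delta$ for all unit $x\in V$, then Lemma B.1 with $M=1/\delta$ and $\tau=\delta^3$ gives $d_2\le Cn\delta^2$. In that case we take $f_1=f_0$ and $\lambda_1=\lambda_0$.

Otherwise, choose a unit vector $f_1\in V$ such that $\gamma=\langle f_1,k\rangle$ has $|\gamma|<\delta$, and let $\lambda_1$ be a peak of $f_1$. We may assume that
$$
n^3\delta\le c(1-\rho)\tag{B.3}
$$
for a small absolute $c$, since otherwise (B.2) follows from $d_2\le2$.

Let $\beta$ be a unimodular multiple of $(z-\lambda_0)/(z+\bar\lambda_0)$ with $\beta(\lambda_1)=i\rho$. Since $H^2=\mathbb Ck\oplus\beta H^2$, we have $f_1=\gamma k+\beta y$, where $y=P(\bar\beta f_1)$ and $\|y\|\le1$. Write $\approx$ for equality up to an error of size $O(\delta)$. By (2.1),
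$$
H(\beta f_1)\approx\sigma y,\qquad P(\bar\beta Hy)=H(\beta y)\approx\sigma f_1 .
$$
The second relation gives $Hy\approx\sigma\beta f_1+\xi k$ for some $\xi\in\mathbb C$. By the symmetry in (2.1),
$$
\langle Hy,f_0\rangle=\langle Hf_0,y\rangle\approx\langle f_0,\sigma y\rangle\approx\langle f_0,H(\beta f_1)\rangle=\langle\beta f_1,Hf_0\rangle\approx\sigma\langle\beta f_1,f_0\rangle .
$$
Hence $\xi\langle k,f_0\rangle\approx0$, and (B.1) gives $|\xi|\le Cn\delta$. The vector $x=\beta f_1+y$ therefore satisfies $\|x\|\le2$ and $\|(H-\sigma)x\|\le Cn\delta$.

Write $\hat v=\langle v,k_{\lambda_1}\rangle$. From $\hat f_1=\gamma\hat k+i\rho\hat y$, together with (B.1) and (B.3), we get $\rho\ge c_0/(2n)$ and
$$
\hat x=i\rho\hat f_1+\hat y=-i(\rho^{-1}-\rho)\hat f_1+O(n\delta).
$$
Regard $\hat f_1$ and $\hat x$ as the columns of a real $2\times2$ matrix. Its entries are at most $2$ in modulus. By (B.3), the modulus of its determinant is at least
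$$
(1-\rho)c_0^2n^{-2}-Cn\delta\ge c(1-\rho)n^{-2}.
$$
So suitable real combinations of $f_1$ and $x$ satisfy the hypotheses of Lemma B.1 at $\lambda_1$, with $M=Cn^2/(1-\rho)$ and $\tau=Cn^3\delta/(1-\rho)$. This gives (B.2). ∎

*Proof of Theorem 4.3.* If $\sigma\le\epsilon$, use $d_2\le\sigma$. Otherwise apply Lemma B.2, and put $\mu_j=-\bar a_j$. By (2.2) and (B.1), each peak $\lambda$ satisfies $|\langle k_{\mu_j},k_\lambda\rangle|^2\ge c_0^2/n^3$ for some $j$. Also $|\langle k_{\mu_i},k_{\mu_j}\rangle|^2\ge1/\kappa$ for all $i,j$.

The quantity $|\langle k_\lambda,k_\mu\rangle|^{-1}$ is the hyperbolic cosine of half the hyperbolic distance between $\lambda$ and $\mu$. The triangle inequality and $\cosh(s+t)\le2\cosh s\cosh t$ give
$$
(1-\rho^2)^{-1}=|\langle k_{\lambda_0},k_{\lambda_1}\rangle|^{-2}\le Cn^6\kappa .
$$
Substituting in (B.2) proves the theorem. ∎

## Appendix C. Proof of Theorem 4.2

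To join two error curves, we need each to be almost constant outside its own frequency range. A given singular vector need not produce such a curve. The next lemma finds one that does, at a nearby singular value and with constants independent of the degree.

**Lemma C.1.** *Let $G$ be a strictly proper system with $\|G\|_H\le1$ whose poles satisfy $\sum_j|a_j|\le\alpha$. Let $s>0$ be a Hankel singular value of $G$, and let $0<\eta\le1$. There are $s'>0$ and $g,u\in\mathcal R$ such that $|s'-s|\le\eta$, $|u|=1$ on $\mathbb I$, and*
$$
G-g=s'u,\qquad\nu(G,g)\ge1,\qquad|u(i\omega)-u(\infty)|\le\frac{C\alpha}{\eta^2|\omega|}.
$$
*Moreover, $|G(i\omega)|\le4\alpha/|\omega|$ for $|\omega|\ge6\alpha$.*

*Proof.* Choose an orthonormal basis $\phi_j$ of $K_G$ with $H_G\phi_j=\sigma_j\phi_j$, and put $\Sigma=\operatorname{diag}(\sigma_j)$. Take a minimal realization $G=\mathbf c(z-A)^{-1}\mathbf b$ whose controllability Gramian is the identity. The entries of $(z-A)^{-1}\mathbf b$ form an orthonormal basis of $K_G$, so after a unitary change of coordinates they are the $\phi_j$.

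In these coordinates, $H_G\phi_j$ is the $j$th entry of $\mathbf c(z-A)^{-1}$. Hence $\mathbf c_j=\sigma_j\mathbf b_j$, and the observability Gramian is $\Sigma^2$. The two Lyapunov equations give
$$
A+A^*=-\mathbf b\mathbf b^*,\qquad\Sigma^2A-A\Sigma^2=\mathbf b\mathbf b^*\Sigma^2-\mathbf c^*\mathbf c.\tag{C.1}
$$
Taking the trace of the first identity gives $\|\mathbf b\|^2\le2\alpha$. In a Schur basis for $A$, the strictly upper triangular part of $A$ is that of $-\mathbf b\mathbf b^*$. Thus $\|A\|\le\alpha+\|\mathbf b\|^2\le3\alpha$, and the bound on $G(i\omega)$ follows.

Let $J=\{j:\sigma_j=s\}$. Some $j\in J$ has $\mathbf b_j\ne0$. Otherwise (C.1) would give $A_{ji}=0$ for $j\in J$ and $i\notin J$, which would force $\phi_j=0$ for $j\in J$.

Put $W=(\Sigma^2-s^2-iy)^{-1}$ for $y>0$. Then $\|W\mathbf b\|\le\|\mathbf b\|/\eta^2$ at $y=\eta^2$, and $\|W\mathbf b\|\to\infty$ as $y\downarrow0$. Fix $y$ so that $\|W\mathbf b\|=2\|\mathbf b\|/\eta^2$. By (C.1),
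$$
WAW^{-1}=A-W(\mathbf b\mathbf b^*\Sigma^2-\mathbf c^*\mathbf c).
$$
Since $W$ is diagonal and $|\mathbf c_j|\le|\mathbf b_j|$, this matrix has norm at most $3\alpha+2\|W\mathbf b\|\|\mathbf b\|\le\gamma$, where $\gamma=11\alpha/\eta^2$. Hence $\|WA^m\mathbf b\|\le\gamma^m\|W\mathbf b\|$ for all $m$, and
$$
\sum_j|W_{jj}|^2\sum_{m\ge1}\frac{|(A^m\mathbf b)_j|^2}{(2\gamma)^{2m}}\le\frac13\|W\mathbf b\|^2 .
$$

The indices with $|\sigma_j^2-s^2|\ge\eta^2$ contribute at most one quarter of $\|W\mathbf b\|^2=\sum_j|W_{jj}|^2|\mathbf b_j|^2$. So for some $j$ with $|\sigma_j^2-s^2|<\eta^2$, the inner sum above is less than $|\mathbf b_j|^2$. For this $j$, we have $|\sigma_j-s|<\eta$, $\mathbf b_j\ne0$, and $|(A^m\mathbf b)_j|\le(2\gamma)^m|\mathbf b_j|$ for all $m$. Expanding the resolvent gives
$$
\Big|\frac{z\phi_j(z)}{\mathbf b_j}-1\Big|\le\frac{4\gamma}{|z|},\qquad|z|\ge8\gamma .
$$
Take $s'=\sigma_j$, $u=\phi_j/\phi_j^\sim$, and $g=G-s'u$. Lemma 2.1 gives $\nu(G,g)\ge1$. The last display gives the bound on $u$ for $|\omega|\ge8\gamma$, and for smaller $|\omega|$ it follows from $|u|=1$. ∎

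*Proof of Theorem 4.2.* Put
$$
L=\log(1/\epsilon),\qquad\eta=\Lambda n/L,\qquad\alpha=e^{-1/\eta},
$$
where $\Lambda>80$ is a large absolute constant. We must show that $d_2(G,\sigma)\le C\eta$. Since $d_2\le\sigma\le2$, we may assume that $\eta\le\eta_0$ and $\sigma\ge C_1\eta$, for a small absolute $\eta_0$ and a large absolute $C_1$. In particular, $L$ is large, $n\le L$, and $\sigma>\epsilon$.

Apply Lemma B.2. If $1-\rho\ge\epsilon^{1/10}$, then $d_2\le CL^6e^{-L/20}\le C/L$, and we are done. Otherwise, change variables so that $\lambda_0=e^{-R}$ and $\lambda_1=e^R$ with $R>0$. Since $1-\rho=1-\tanh R\ge e^{-2R}$, we have $R\ge L/20$.

**Step 1: splitting the system.** Let $a_j$ be the poles of $G$, and put
$$
\Phi(t)=\sum_je^{-|t-\log|a_j||}.
$$
The intervals of radius $1/\eta$ about the points $\log|a_j|$ have total length at most $2n/\eta$. The integral of $\Phi$ outside them is at most $2n\alpha$. So the set where $\Phi>\alpha$ has measure at most $2n/\eta+2n<R$.

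Choose $t\in[-R/2,R/2]$ with $\Phi(t)\le\alpha$, and dilate so that $t$ becomes $0$. Now $\lambda_0\le e^{-R/2}$, $\lambda_1\ge e^{R/2}$, and
$$
\sum_{|a_j|<1}|a_j|+\sum_{|a_j|>1}|a_j|^{-1}\le\alpha .
$$
No pole has modulus $1$. After adding a constant to $G$, write $G=G_0+G_1$. Here $G_0$ carries the small poles and vanishes at $\infty$, while $G_1$ carries the large poles and vanishes at $0$. For $j=0,1$, let $H_j=H_{G_j}$, and let $P_j$ be the orthogonal projection onto $K_{G_j}$.

By (2.2), a unit vector of $K_{G_0}$ has norm at most $C\sqrt\alpha$ on $\{|\omega|\ge1\}$. A unit vector of $K_{G_1}$ has norm at most $C\sqrt\alpha$ on $\{|\omega|\le1\}$. Hence
$$
\|P_0P_1\|\le C\sqrt\alpha\le\tfrac12.\tag{C.2}
$$
From $H_0=P_0H-P_0P_1H_1$ we get $\|H_0\|\le1+\|H_1\|/2$, and the same holds with the indices exchanged. Thus $\|H_0\|,\|H_1\|\le2$.

**Step 2: each part has a singular value near $\sigma$.** Let $m(z)=(1+z/\lambda_0)^{-\eta}$. On $\mathbb I$, we have $|m|\le1$ and $|\bar m-m|\le\pi\eta|m|$. Since $m(\lambda_0)\ge1/2$, (B.1) gives $\|mf_0\|\ge c_0/(2n)$. By (2.1),
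$$
(H-\sigma)(mf_0)=P\big(\bar m(H-\sigma)f_0\big)+\sigma P\big((\bar m-m)f_0\big).
$$
The unit vector $x=mf_0/\|mf_0\|$ therefore satisfies
$$
\|(H-\sigma)x\|\le Cn\epsilon+\pi\sigma\eta\le4\sigma\eta,\tag{C.3}
$$
because $n\epsilon\le Le^{-L}$ and $\sigma\eta\ge L^{-2}$.

For $|\omega|\ge1$, we have $|m(i\omega)|\le e^{-\eta R/2}\le e^{-\Lambda n/40}$. So if $\Lambda$ is large and $\eta_0$ is small,
$$
\|P_1x\|\le C\sqrt\alpha+Cne^{-\Lambda n/40}\le\tfrac1{10}.
$$
By (C.3), $x$ is within $4\eta$ of $K_G=K_{G_0}+K_{G_1}$. Write its projection onto $K_G$ as $v_0+v_1$ with $v_j\in K_{G_j}$. By (C.2), $\|v_j\|\le\sqrt2$. Hence
$$
1-16\eta^2\le\langle x,v_0+v_1\rangle\le\sqrt2\,\big(\|P_0x\|+\|P_1x\|\big),
$$
and so $\|P_0x\|\ge1/2$. By (C.2) and (C.3), the vector
$$
(H_0-\sigma)P_0x=P_0(H-\sigma)x-P_0P_1H_1x
$$
has norm $O(\eta)$. Thus $H_0$ has an eigenvalue $\sigma+O(\eta)$, which is positive because $C_1$ is large. The substitution $z\mapsto1/z$, with $f_1$ in place of $f_0$, gives the same conclusion for $H_1$.

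**Step 3: joining the error curves.** Apply Lemma C.1 to $G_0(z)/2$ and to $G_1(1/z)/2$. For $j=0,1$, we obtain
$$
G_j-g_j=s_ju_j,\qquad s_j=\sigma+O(\eta),\qquad|u_j|=1,\qquad\operatorname{wind}u_j\ge2p(g_j)+1 .
$$
Write $u_0(\infty)=e^{i\theta_0}$ and $u_1(0)=e^{i\theta_1}$ with $|\theta_1-\theta_0|\le\pi$, and put $a=\sqrt\alpha$. Since $a=O(\eta^3)$,
$$
u_0=e^{i\theta_0}+O(\eta)\ \text{ for }|\omega|\ge a,\qquad u_1=e^{i\theta_1}+O(\eta)\ \text{ for }|\omega|\le1/a.\tag{C.4}
$$

We connect the two phases by
$$
\psi(z)=\theta_0+(\theta_1-\theta_0)\,\eta\,\big[\log(1-z/a)-\log(1-az)\big].
$$
This function is analytic in $\mathbb C_-$ and continuous up to $\mathbb I$. On $\mathbb I$, we have $\operatorname{Im}\psi=O(\eta)$. Since $\eta\log(a^{-2})=1$,
$$
\psi=\theta_0+O(\eta)\ \text{ for }|\omega|\le a,\qquad\psi=\theta_1+O(\eta)\ \text{ for }|\omega|\ge1/a.\tag{C.5}
$$
Choose $h\in\mathcal R$ with $p(h)=0$ and $\|h-e^{i\psi}\|_\infty\le\eta$. Define
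$$
g=g_0+g_1+\sigma\big(e^{i\theta_0}+e^{i\theta_1}-h\big),\qquad u=u_0u_1e^{i(\operatorname{Re}\psi-\theta_0-\theta_1)} .
$$
On $\mathbb I$, we then have
$$
G-g=\sigma\big[(u_0-e^{i\theta_0})+(u_1-e^{i\theta_1})+e^{i\operatorname{Re}\psi}\big]+O(\eta).
$$
By (C.4) and (C.5), both the bracket and $u$ are within $O(\eta)$ of $u_0$ for $|\omega|\le a$, of $e^{i\operatorname{Re}\psi}$ for $a\le|\omega|\le1/a$, and of $u_1$ for $|\omega|\ge1/a$. Therefore $\|G-g-\sigma u\|_\infty\le C\eta<\sigma$.

Since $|u|=1$, it follows that $\|\,|G-g|-\sigma\|_\infty\le C\eta$ and
$$
\operatorname{wind}(G-g)=\operatorname{wind}u_0+\operatorname{wind}u_1\ge2p(g_0)+2p(g_1)+2\ge2p(g)+2 .
$$
Thus $\nu(G,g)\ge2$, and Theorem 3.1 gives $d_2(G,\sigma)\le C\eta$. ∎
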